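# Approximate criticality and a short proof of linear convergence for weakly convex ε-descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ackooij, Atenas and Sagastizábal introduced an ε-descent pattern, with stepsizes bounded above and away from zero, for minimizing a proper lower semicontinuous weakly convex function on $\mathbb R^N$. They proved linear convergence to a critical point when the function is level-bounded, satisfies a subdifferential error bound and has properly separated isocost surfaces. We give a short, self-contained proof in which level-boundedness is weakened to boundedness from below. After enlarging the weak convexity parameter, each iterate is approximately critical, with an error bounded by a multiple of the decrease in the objective. Evaluating this one inequality at two points gives both estimates needed for the rate.

AMS subject classification: 65K10, 49J53, 49M05

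## 1. Motivation

Error bounds are stated for exact subgradients, whereas descent methods for nonsmooth functions usually work with approximate ones. A convergence analysis has to bridge that gap.

Let $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous (lsc) and $\rho$-weakly convex ($\rho$-w.c.), meaning that $\rho\ge0$ and $H^\rho:=h+\frac\rho2\|\cdot\|^2$ is convex. For $\varepsilon\ge0$, the enlargement studied in [AAS24] is $\partial^\rho_\varepsilon h(x):=\partial_\varepsilon H^\rho(x)-\rho x$. Expanding the square shows that

$$
d\in\partial^\rho_\varepsilon h(x)\iff h(x)\le h(y)+\langle d,x-y\rangle+\frac\rho2\|y-x\|^2+\varepsilon\quad\text{for all }y\in\mathbb R^N. \tag{1}
$$

The main convergence result of that work, [AAS24, Thm. 4.4], gives a linear rate for descent along such vectors $d$, when $h$ is level-bounded and satisfies an error bound and a separation condition. We know of two routes to such a rate.

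- In [AAS24], Robinson's form of the Brøndsted–Rockafellar theorem [Rob99] turns each approximate subgradient into an exact one at an auxiliary point. The resulting errors in position, subgradient and function value are estimated separately. The rate is then imported from [Ate+23, Thm. 4.3].
- One can instead derive a Kurdyka–Łojasiewicz (KL) inequality from the hypotheses, as in [LP18, Thm. 4.1] or [DIL21, Prop. 3.8]. The KL framework of Xu, Li and Pong [XLP26, Thm. 3.1] then gives a linear rate for bounded iterates. That framework, which covers many other methods, also relies on Robinson's theorem.

Both routes carry the vector $d$ over to another point. Here we eliminate it at the outset, by absorbing the linear term of (1) into the other two terms. What remains says that the iterate $x_n$ nearly minimizes $h+a\|\cdot-x_n\|^2$, for a fixed $a>0$. Evaluated at a proximal point, this inequality shows that a critical point lies close to $x_n$. Evaluated at that critical point, it bounds the gap in function values. The classical argument of Luo and Tseng [LT93] then finishes the proof. No Brøndsted–Rockafellar theorem, KL inequality or abstract convergence theorem is needed, and no subsequence of iterates is extracted.

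Section 2 eliminates the direction, and Section 3 makes the two evaluations. Section 4 proves the main result, Theorem 4.2, and separately recovers the subsequential statements of [AAS24]. Section 5 credits the ideas taken from earlier work.

## 2. Initial properties

### 2.1. Exact subgradients and critical points

We use two textbook facts, both valid for a proper lsc $\rho$-w.c. function $h$.

- The usual (Fréchet, limiting or Clarke) subdifferential is $\partial h(x)=\partial H^\rho(x)-\rho x$, that is, the set (1) with $\varepsilon=0$; see [RW09, 8.8 and 8.12].
- Fermat's rule: if $z$ minimizes $h+b\|\cdot-x\|^2$, then $2b(x-z)\in\partial h(z)$; see [RW09, 10.1].

By the first fact, the critical set $S:=(\partial h)^{-1}(0)$ is described by

$$
p\in S\iff h(p)\le h(y)+\frac\rho2\|y-p\|^2\quad\text{for all }y\in\mathbb R^N. \tag{2}
$$

Since $h$ is lsc, each of these inequalities defines a closed set of points $p$. Hence $S$ is closed.

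### 2.2. Trading the direction for a larger parameter

**Proposition 2.1** (Approximate subgradients give approximate criticality). *Let $d\in\partial^\rho_\varepsilon h(x)$, $t>0$ and $a\ge\frac\rho2+\frac1{4t}$. Put $s:=\sqrt{\varepsilon+t\|d\|^2}$. Then*

$$
h(x)\le h(y)+a\|y-x\|^2+s^2\quad\text{for all }y\in\mathbb R^N. \tag{3}
$$

*Proof.* Insert $\langle d,x-y\rangle\le t\|d\|^2+\frac1{4t}\|y-x\|^2$ in (1). □

In the notation of (1), inequality (3) reads $0\in\partial^{2a}_{s^2}h(x)$.

## 3. A variational principle under an error bound

The regularity assumptions are conditions (15) and (16) in [AAS24].

- *Subdifferential error bound.* For every real $\bar h\ge\inf h$ there are $\delta,\ell>0$ such that
$$
\operatorname{dist}(z,S)\le\ell\|g\|\quad\text{whenever } h(z)\le\bar h,\ \ g\in\partial h(z),\ \ \|g\|\le\delta. \tag{4}
$$
- *Proper separation of isocost surfaces.* There is $\eta>0$ such that
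$$
p,q\in S,\ \ \|p-q\|\le\eta\ \Longrightarrow\ h(p)=h(q). \tag{5}
$$

As usual, $\operatorname{dist}(z,\emptyset)=+\infty$, and the constants in (4) depend only on the level $\bar h$. This is how the condition in [AAS24] has to be read: if $\ell$ could vary with $z$, then $h(z)=z^4$ would qualify, although gradient descent converges only sublinearly for that function.

The next statement involves no algorithm and does not need (5).

**Lemma 3.1** (Approximately critical points are close to critical ones). *Let $h$ be proper, lsc, $\rho$-w.c. and bounded below, and let (4) hold with constants $\bar h,\delta,\ell$. Given $a\ge\rho/2$, set*

$$
L:=1+2(a+1)\ell,\qquad K:=1+aL^2.
$$

*Suppose that $x$ and $s\ge0$ satisfy (3), with $h(x)\le\bar h$ and $2(a+1)s\le\delta$. Then there is $p\in S$ such that*

$$
\|x-p\|\le Ls\qquad\text{and}\qquad |h(x)-h(p)|\le Ks^2 .
$$

*Proof.* The function $h+(a+1)\|\cdot-x\|^2$ is proper, lsc and coercive, so it has a minimizer $z$. By minimality, and by (3) at $y=z$,

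$$
h(z)+(a+1)\|z-x\|^2\ \le\ h(x)\ \le\ h(z)+a\|z-x\|^2+s^2 .
$$

Thus $h(z)\le\bar h$ and $\|z-x\|\le s$. Fermat's rule gives $g:=2(a+1)(x-z)\in\partial h(z)$, and $\|g\|\le2(a+1)s\le\delta$. Since $S$ is closed, (4) provides $p\in S$ with $\|z-p\|\le\ell\|g\|$, whence $\|x-p\|\le Ls$.

Now (2) at $y=x$ and (3) at $y=p$ give

$$
-a\|x-p\|^2\ \le\ h(x)-h(p)\ \le\ a\|x-p\|^2+s^2 ,
$$

and the second estimate follows. □

## 4. Consequences for ε-descent patterns

Fix $0<t_{\rm low}\le t^{\rm up}<+\infty$ and $m\in(0,1]$. The pattern of [AAS24] consists of the update

$$
x_{n+1}=x_n-t_nd_n,\qquad d_n\in\partial^\rho_{\varepsilon_n}h(x_n),\quad \varepsilon_n\ge0,\quad t_n\in[t_{\rm low},t^{\rm up}], \tag{6}
$$

and the descent test

$$
h(x_{n+1})+\frac\rho2\|x_{n+1}-x_n\|^2\le h(x_n)+m\big(\langle d_n,x_{n+1}-x_n\rangle-\varepsilon_n\big). \tag{7}
$$

By (1), every $h(x_n)$ is finite. Put $s_n:=\sqrt{\varepsilon_n+t_n\|d_n\|^2}$. The last term of (7) equals $-ms_n^2$, and $\|x_{n+1}-x_n\|=t_n\|d_n\|$. Therefore

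$$
ms_n^2\le h(x_n)-h(x_{n+1})\qquad\text{and}\qquad\|x_{n+1}-x_n\|\le\sqrt{t^{\rm up}}\,s_n . \tag{8}
$$

If $h$ is bounded below, the first inequality telescopes, so that

$$
h(x_n)\downarrow\tilde h\in\mathbb R\qquad\text{and}\qquad\sum_n s_n^2<+\infty . \tag{9}
$$

### 4.1. What holds without regularity assumptions

For completeness, we first recover Theorem 4.1 and Proposition 4.2 of [AAS24]. This subsection is not used in the proof of the main result. Write $e^h_\rho(x):=\inf_y\{h(y)+\frac\rho2\|y-x\|^2\}$.

**Proposition 4.1** (Subsequential convergence). *Let $h$ be proper, lsc, $\rho$-w.c. and bounded below, and let $\{x_n\}$ satisfy (6)–(7). Then:*

1. *$h(x_n)\downarrow\tilde h\in\mathbb R$, while $\varepsilon_n$, $t_n\|d_n\|^2$, $d_n$ and $x_{n+1}-x_n$ tend to zero;*
2. *every cluster point $\bar x$ of $\{x_n\}$ is critical, and $h(\bar x)=\tilde h$;*
3. *$e^h_\rho(x_n)\to\tilde h$.*

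*Proof.* Item 1 follows from (8), (9) and $t_n\ge t_{\rm low}$.

For item 2, write (1) for $(x_n,d_n,\varepsilon_n)$ and take limits along a subsequence converging to $\bar x$. With lower semicontinuity, this gives $h(\bar x)\le\tilde h\le h(y)+\frac\rho2\|y-\bar x\|^2$ for all $y$. So $\bar x\in S$ by (2), and $y=\bar x$ yields $h(\bar x)=\tilde h$.

For item 3, suppose first that $\rho>0$, and define $R\geq0$ by $\frac\rho2R^2=h(x_0)-\inf h$. Only points with $\|y-x_n\|\le R$ matter in the infimum defining $e^h_\rho(x_n)$. Hence (1) gives $0\le h(x_n)-e^h_\rho(x_n)\le R\|d_n\|+\varepsilon_n\to0$.

If $\rho=0$, the claim is $\tilde h=\inf h$, a classical fact [CL93, Prop. 1.2]. To check it, fix $y$. By (8), (9) and the Cauchy–Schwarz inequality, $\|x_n-y\|=O(\sqrt n)$. Also $\liminf\sqrt n\,\|d_n\|=0$, because $\sum\|d_n\|^2<+\infty$. Thus (1) gives $\tilde h\le h(y)$. □

### 4.2. Convergence of the whole sequence

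**Theorem 4.2** (Global convergence and local linear rate). *Let $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, lsc, $\rho$-w.c. and bounded below, and assume (4) and (5). For any sequence $\{x_n\}$ satisfying (6)–(7), there is a critical point $\bar x$ such that $x_n\to\bar x$ and $h(x_n)\downarrow h(\bar x)$. Moreover, there are $r\in(0,1)$ and $c>0$ such that, for all large $n$,*

$$
\|x_n-\bar x\|\le c\,r^n\qquad\text{and}\qquad h(x_{n+1})-h(\bar x)\le r^2\big(h(x_n)-h(\bar x)\big).
$$

*One can take $r=\sqrt{1-m/K}$, where $K$ is the constant of Lemma 3.1 for $\bar h=h(x_0)$ and $a=\frac\rho2+\frac1{4t_{\rm low}}$.*

*Proof.* By Proposition 2.1, each pair $(x_n,s_n)$ satisfies (3). By (9), $h(x_n)\le h(x_0)$ and $s_n\to0$. So for all large $n$, Lemma 3.1 provides $p_n\in S$ with

$$
\|x_n-p_n\|\le Ls_n\qquad\text{and}\qquad|h(x_n)-h(p_n)|\le Ks_n^2. \tag{10}
$$

The first estimate and (8) give $p_{n+1}-p_n\to0$, so $h(p_n)$ is eventually constant by (5). By the second estimate, that constant is $\tilde h$.

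Put $\varphi_n:=h(x_n)-\tilde h\ge0$. For large $n$, (10) and (8) yield

$$
\varphi_n\le Ks_n^2\le\frac Km(\varphi_n-\varphi_{n+1}),\qquad\text{hence}\qquad\varphi_{n+1}\le r^2\varphi_n .
$$

Here $r\in(0,1)$ because $0<m\le1<K$.

Using (8) again, $\|x_{n+1}-x_n\|\le\sqrt{t^{\rm up}\varphi_n/m}=O(r^n)$. Summing the geometric series, $\{x_n\}$ converges to some $\bar x$, and $\|x_n-\bar x\|=O(r^n)$.

Finally, $p_n\to\bar x$ by (10), so $\bar x$ lies in the closed set $S$. By (5), $h(\bar x)=h(p_n)=\tilde h$ for large $n$. □

Since $r^2<r$, Theorem 4.2 contains [AAS24, Thm. 4.4]. It also applies to functions that are not level-bounded, such as $\frac12\|Ax-b\|^2$ when $A$ has a nontrivial kernel.

## 5. Relation with earlier arguments

The pattern, the hypotheses and the convergence statement come from [AAS24], which builds on [Rob99] and [Ate+23]. The techniques used here also have clear precedents.

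The proof of Theorem 4.2 from (10) onwards follows Luo and Tseng [LT93]: compare the iterates with nearby critical points, fix the critical value by separation, and contract the gap.

Using the proximal point as a certificate of near-criticality is familiar from Davis and Drusvyatskiy [DD19]. Bounds on the distance to that point in terms of $\|d\|$ and $\varepsilon$ appear in [LMZ23] and [LZ25, Prop. 2.1]. The distance estimate in Lemma 3.1 is a close relative of the model error bound that Drusvyatskiy, Ioffe and Lewis [DIL21] derive from Ekeland's principle.

Together, (3) and (8) say that each step gains a fixed fraction of the proximal gap. For convex bundle methods, the corresponding observation is [DG23, Lem. 5.1].

What this note adds is the reduction of both estimates in (10) to the single inequality (3). The auxiliary point $z$ serves only to locate a critical point, and the value gap is read off directly from (3). Consequently, the chain of estimates for $h(x_n)-h(z_n)$ in [AAS24] disappears, and so does the need for an external convergence theorem.

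**Concluding remarks.** The proof of Theorem 4.2 uses the algorithm only through (3) and (8). In particular, the theorem remains true if the quadratic term on the left of (7) is deleted. Boundedness of the iterates is a consequence of the argument and need not be assumed.
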